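# The Limits of Deep ReLU Approximation of Fractal Fourier Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width ReLU networks are known to approximate the Weierstrass function to within $\epsilon$ at depth polylogarithmic in $1/\epsilon$. We determine how far this extends to polynomial frequencies, that is, to the series $\sum_k k^{-s}\cos(k^d\pi x)$ with $s>d/2$. For $d=2$, the case of Riemann's function, polylogarithmic depth suffices. For every $d\ge3$, networks of polylogarithmic size exist, at any width and depth, if and only if the permanent has polynomial-size Boolean circuits. Under the nonuniform exponential time hypothesis, size $2^{c\sqrt{\log(1/\epsilon)}}$ is necessary for arbitrarily small $\epsilon$. The proof recovers the number of perfect matchings of a cubic graph from a bounded number of values of the series. It also shows that one-variable Weyl sums of each degree $d\ge3$ are #P-hard under nonuniform reductions.

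## 1 Introduction

Building on Yarotsky [3], Perekrestenko, Grohs, Elbrächter, and Bölcskei [1, Proposition 5.4] showed that the Weierstrass function
$$W_{p,a}(x)=\sum_{k=0}^\infty p^k\cos(a^k\pi x),\qquad 0<p<1/2,$$
can be approximated to within $\epsilon$ by ReLU networks of finite width and depth $O(\log^3(1/\epsilon))$. The width was reduced in [2], and other self-similar functions were treated in [4]. The construction in [1] implements the terms one after the other, which is affordable because only $O(\log(1/\epsilon))$ of them matter.

We ask whether such exponential accuracy extends to the other classical family of fractal Fourier series,
$$R_{d,s}(x)=\sum_{k=1}^\infty\frac{\cos(k^d\pi x)}{k^s},\qquad d\in\{2,3,\dots\},\quad s>1. \tag{1}$$
Here $R_{2,2}$ is the cosine form of Riemann's function; see [14, 15] for the fine structure of these series. Each term is still cheap, but now a power of $1/\epsilon$ many terms matter.

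The answer depends on the degree. For $d=2$, exponential accuracy follows readily from an algorithm of Hiary [11]. Our main result, Theorem 5.2, states that for $d\ge3$ and $s>d/2$ it is equivalent to the permanent having polynomial-size circuits. In particular, unless the polynomial hierarchy collapses [19], the function $\sum_k k^{-2}\cos(k^3\pi x)$ has no networks of polylogarithmic size, even for approximation in $L^1$. The lower bound is conditional, and the equivalence shows that its hypothesis cannot be weakened. Section 6 derives a corresponding limit for the Weierstrass function itself as $p\to1$. We leave the range $1<s\le d/2$ open.

The usual lower-bound techniques do not reach this result. Counting linear pieces [1, 5] gives only logarithmic bounds once depth is unrestricted, and VC-dimension arguments [3] concern the worst function in a class. Links between networks and circuits are well known [6, 7, 8], and one can build real functions for the purpose of encoding a hard problem [24]. The difficulty here is that the function is given in advance. As for exponential sums, Cai, Chen, Lipton, and Lu [13] proved #P-hardness for cubic phases in an unbounded number of variables, and Hiary [12] gave an algorithm, with precomputation, for one-variable cubic sums whose cubic coefficient is small. We know of no earlier #P-hardness result for one-variable sums of fixed degree.

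Our proof starts, as in [15, Proposition 2.1], from Poisson summation near a rational point $h/q$. This expresses a finite difference of (1) as a series of complete exponential sums. The new step is the choice of $q$ and $h$. We make the complete sums vanish, over an exponentially long range of indices, except at perfect $(d-1)$-th powers. At the surviving indices, each prime dividing $q$ contributes a factor that we can tune independently. For $d=3$ these factors are arbitrary cosines, and products of cosines encode subset sums, as Plaisted observed [16].

**Notation.** We write $e(x)=\exp(2\pi ix)$ and $\widehat\psi(\xi)=\int\psi(u)e(-\xi u)\,du$. The Euler and Möbius functions are $\varphi$ and $\mu$, and $\log$ is the binary logarithm. The constants $c,C>0$, implied constants, and polynomials denoted by $\mathrm{poly}$ may depend on the function being approximated and may change from line to line.

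## 2 Setup and basic circuit calculus

We first fix the two measures of complexity to be compared.

**Definition 2.1.** *A ReLU network of depth $L$ is a map $\Phi=W_L\circ\rho\circ\cdots\circ\rho\circ W_1:\mathbb R\to\mathbb R$, where the $W_i$ are affine and $\rho(x)=\max(x,0)$ is applied to each coordinate. Its width is the largest dimension of a layer, its weights are the coefficients of the $W_i$, and its connectivity is the number of nonzero weights. Its size is its connectivity plus the least integer $j\ge0$ such that all weights lie in $[-2^j,2^j]$. We let $\mathcal S(f,\epsilon)$ be the least size of a network with $\|\Phi-f\|_{L^1[-1,1]}\le\epsilon$.*

Polylogarithmic size thus permits weights as large as $2^{\mathrm{poly}(\log(1/\epsilon))}$, which covers all constructions in [1].

**Definition 2.2.** *We let $\mathcal C(f,n)$ be the least number of gates, including inputs and outputs, of a Boolean circuit of two-input NAND gates that maps each $x\in2^{-n}\mathbb Z\cap[-1,1)$ to a number within $2^{-n}$ of $f(x)$. Numbers are written in binary.*

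Circuits, like networks, are nonuniform: any data depending only on $n$ may be built into them.

The function $R_{d,s}$ is $2$-periodic. It is Hölder continuous because its increments over distance $\delta$ are at most $\sum_k k^{-s}\min(2,\pi k^d\delta)$. To evaluate it to $n$ bits at a rational point, we may therefore reduce the point modulo $2$ and round it to $O(n)$ bits.

The next two lemmata are standard in substance. Proofs omitted from the main text are in Appendix A.

**Lemma 2.3.** *A network of size $S$ can be evaluated to within $2^{-n}$ on $n$-bit inputs by a circuit with $\mathrm{poly}(n,S)$ gates. If $f$ is $2$-periodic and Hölder continuous, then*
$$\mathcal C(f,n)\le\mathrm{poly}\big(n,\mathcal S(f,2^{-Cn})\big).$$

**Lemma 2.4.** *There is an absolute constant $M_0$ with the following property. Let $f$ be $2$-periodic and Hölder continuous, let $\epsilon\in(0,1/2)$, and put $n=\lceil C\log(1/\epsilon)\rceil$. There is a network $\Phi$ of width at most $M_0$ and depth $\mathrm{poly}(n,\mathcal C(f,n))$, with weights in $[-2,2]$, such that $\|\Phi-f\|_{L^\infty[-1,1]}\le\epsilon$.*

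## 3 Approximation of Riemann's function

Upper bounds for (1) come from evaluating long blocks of terms at once.

**Definition 3.1.** *Weyl sums of degree $d$ have small circuits if circuits with $\mathrm{poly}(n)$ gates compute $\sum_{k=1}^Ke(\alpha k^d)$ to within $2^{-n}$, given $K\le2^n$ and $\alpha\in2^{-n}\mathbb Z\cap[0,1)$.*

**Proposition 3.2.** *If Weyl sums of degree $d$ have small circuits, then $\mathcal C(R_{d,s},n)\le\mathrm{poly}(n)$ for every $s>1$.*

*Proof.* Up to an error of $2^{-2n}$, the series consists of $O(n)$ blocks $K/2<k\le K$, with $K=2^{O(n)}$ a power of two. On such a block, $k^{-s}=K^{-s}y^{-s/d}$, where $y=(k/K)^d\in(2^{-d},1]$.

Put $\eta=2^{-Cn}$ and
$$\tilde y=\frac{e(\eta y)-1}{2\pi i\eta}=y+O(\eta).$$
The Taylor series of $z^{-s/d}$ at $1$ converges geometrically on the disc $|z-1|\le1-2^{-d-1}$, which contains $y$ and $\tilde y$. Evaluating a Taylor polynomial of degree $O(n)$ at $\tilde y$ gives
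$$y^{-s/d}=\sum_{j=0}^{O(n)}a_j\,e(j\eta y)+O(2^{-2n}),$$
with coefficients $|a_j|\le2^{O(n^2)}$ independent of $y$. Up to $O(2^{-2n})$, the block therefore equals
$$K^{-s}\operatorname{Re}\sum_j a_j\sum_{K/2<k\le K}e\big((x/2+j\eta K^{-d})k^d\big).$$
It suffices to evaluate these Weyl sums to $O(n^2)$ bits. □

We use the following special case of Hiary's theorem, in its bit-complexity form.

**Theorem 3.3** ([11, Theorem 1.1]). *The sum $\sum_{k=0}^Ke(\alpha k^2)$, $\alpha\in[0,1)$, can be computed to within $\epsilon$ in time polynomial in $\log(K/\epsilon)$.*

Combining it with Proposition 3.2 and Lemma 2.4 settles the quadratic case.

**Corollary 3.4.** *For every $s>1$, networks of width at most $M_0$ and depth $\mathrm{poly}(\log(1/\epsilon))$, with weights in $[-2,2]$, approximate $R_{2,s}$ to within $\epsilon$ in $L^\infty[-1,1]$.*

Taking imaginary parts in the proof of Proposition 3.2 gives the same result for Riemann's sine series.

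## 4 From series of higher degree to products

In this section and the next, fix $d\ge3$ and $s>d/2$, and put
$$f(x)=R_{d,s}(2x),\qquad r=d-1,\qquad\kappa=s+\frac d2-1 .$$
Thus $\kappa>r\ge2$. Our aim is to compute, from a few values of $f$, a series whose terms are long products of freely chosen factors.

We begin with a finite difference. Fix an integer $J$ with $2dJ>s+\kappa+1$. Let $\beta_0=0$ and $\beta_j=j^{-r}$ for $1\le j\le J$, and set $w_j=\prod_{i\ne j}(\beta_j^2-\beta_i^2)^{-1}$. These are divided-difference weights, so $\sum_jw_j\beta_j^{2i}=0$ for $0\le i<J$. Consequently,
$$\psi(u)=|u|^{-s}\sum_{j=0}^Jw_j\cos(2\pi\beta_ju^d)$$
is $|u|^{2dJ-s}$ times a smooth even function. For $\lambda>0$ we have
$$\Delta(\alpha,\lambda):=\sum_{j=0}^Jw_j\big(f(\alpha+\beta_j\lambda^{-d})+f(\alpha-\beta_j\lambda^{-d})\big)=\lambda^{-s}\operatorname{Re}\sum_{k\in\mathbb Z}e(\alpha k^d)\,\psi(k/\lambda). \tag{2}$$

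Stationary phase gives the Fourier transform of $\psi$.

**Lemma 4.1.** *For $y\ge1$,*
$$\widehat\psi(dy^r)=y^{-\kappa}\,\Omega(ry^d)+O(y^{-\kappa-1}),\qquad\text{where}\quad\Omega(z)=\sum_{j=1}^JA_j\cos(2\pi jz-\pi/4)$$
*and $A_j=(dr)^{-1/2}w_j\,j^{1/2-s}\ne0$.*

Both $\psi$ and $\widehat\psi$ therefore decay with exponent greater than $1$. Poisson summation in each residue class modulo $q$ turns (2) into
$$q\lambda^{s-1}\Delta(h/q,\lambda)=\operatorname{Re}\sum_{t\in\mathbb Z}G_h(t)\,\widehat\psi(\lambda t/q),\qquad G_h(t)=\sum_{k\bmod q}e\Big(\frac{hk^d-tk}{q}\Big).$$
Suppose that $\gcd(q,r)=1$. For $\nu\mid r$, let $h_\nu\equiv h\nu^{-d}\pmod q$. The substitution $k\mapsto\nu^{-1}k$ shows that $G_h(\nu t)=G_{h_\nu}(t)$. Möbius inversion then gives
$$q\sum_{\nu\mid r}\mu(\nu)(\nu\lambda)^{s-1}\Delta(h_\nu/q,\nu\lambda)=\operatorname{Re}\sum_{\gcd(t,r)=1}G_h(t)\,\widehat\psi(\lambda t/q). \tag{3}$$
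Since $r\ge2$, the term $t=0$ is absent.

For square moduli, $G_h$ can be evaluated by the classical method of [23, Chapter 12].

**Lemma 4.2.** *Let $\ell_1,\dots,\ell_I>d$ be distinct primes congruent to $1$ modulo $r$. Let $\zeta_i$ have order $r$ modulo $\ell_i^2$, and let $u_i$ be integers with $\ell_i\nmid u_i$. Put $N=\ell_1\cdots\ell_I$ and $q=N^2$. One can compute in polynomial time an integer $h$ such that $g(t)=G_h(t)/(Nr^I)$ has the following properties.*

1. *$|g(t)|\le1$ for all $t$.*
2. *$g(t)=0$ unless $t$ is an $r$-th power modulo every $\ell_i$.*
3. *If $\gcd(m,N)=1$, then*
$$g(m^r)=\prod_{i=1}^I\ \frac1r\sum_{j=0}^{r-1}e\Big(\frac{u_i\zeta_i^j}{\ell_i^2}\,m^d\Big).$$

*Proof.* The integer $u=\sum_iu_iq/\ell_i^2$ is a unit modulo $q$. Working modulo $q$, put $v=-udr^{-1}$ and $h=(dv^r)^{-1}$. The substitution $k=vx$ turns $hk^d-tk$ into $E(x)=v(d^{-1}x^d-tx)$, and
$$E(x+Nx')\equiv E(x)+Nx'v(x^r-t)\pmod q.$$
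Summing over $x'$ modulo $N$ yields
$$G_h(t)=N\sum_{\substack{x\bmod N\\ x^r\equiv t\ (\mathrm{mod}\ N)}}e\big(E(x)/q\big),$$
where each term is independent of the representative $x$. There are at most $r^I$ terms, and there are none if $t$ fails to be an $r$-th power modulo some $\ell_i$. This proves the first two claims.

For $t=m^r$, the solutions are represented by $x=\zeta m$, where $\zeta$ runs through the $r^I$ solutions of $\zeta^r\equiv1\pmod q$. Since $\zeta^d\equiv\zeta$, we have
$$E(\zeta m)\equiv v(d^{-1}-1)\zeta m^d\equiv u\zeta m^d\pmod q.$$
The third claim follows from the Chinese remainder theorem. □

Two further lemmata provide the choices we need. The first selects primes that remove all small indices other than perfect powers.

**Lemma 4.3.** *For every sufficiently large integer $b$, there are $3b$ distinct primes $\ell_i\equiv1\pmod r$ in $(2^b,2^{Cb}]$ with the following property. If $|t|\le2^b$, $\gcd(t,r)=1$, and $t$ is an $r$-th power modulo every $\ell_i$, then $t$ is the $r$-th power of an integer.*

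The second tunes the factor contributed by one prime. Define
$$\tau_j=\sum_{a\in(\mathbb Z/r\mathbb Z)^\times}e(aj/r),\qquad\gamma(x)=\frac1r\sum_{j=0}^{r-1}e(\tau_jx).$$
The Ramanujan sums $\tau_j$ are integers with $|\tau_j|\le r$. They are not all equal, since $\tau_0>0$ and $\sum_{j<r}\tau_j=0$. For $d=3$ we have $\gamma(x)=\cos(2\pi x)$.

**Lemma 4.4.** *Let $\ell\equiv1\pmod r$ be a sufficiently large prime, and let $\zeta$ have order $r$ modulo $\ell^2$. For every rational $\theta$ there is an integer $u$ with $\ell\nmid u$ such that, for all $j$,*
$$u\zeta^j/\ell^2\equiv\theta\tau_j+O(\ell^{-2/r})\pmod1 .$$
*Given $O(\log\ell)$ bits of data depending only on $\ell$ and $\zeta$, such a $u$ can be computed from $\theta$ in polynomial time.*

We can now compute the series of products
$$Z(\theta,z)=\sum_{\substack{m\ge1\\ \gcd(m,r)=1}}m^{-\kappa}\,\Omega(zm^d)\prod_{i=1}^b\big|\gamma(\theta_im^d)\big|^2. \tag{4}$$

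**Proposition 4.5.** *For every sufficiently large $b$, there is a circuit with $\mathrm{poly}(b)+O(\mathcal C(R_{d,s},Cb^2))$ gates that computes $Z(\theta,z)$ to within $O(2^{-cb})$, given rationals $\theta_1,\dots,\theta_b,z\in[0,1)$ with denominators at most $2^b$. It evaluates $R_{d,s}$ at only $O(1)$ points.*

*Proof.* Take the $3b$ primes of Lemma 4.3, and assign to them the numbers
$$\theta_1,\dots,\theta_b,\ -\theta_1,\dots,-\theta_b,\ 0,\dots,0.$$
Lemma 4.4 supplies integers $u_i$, and Lemma 4.2 then supplies $N$, $q$, $h$, and $g$. Define $y>0$ by $ry^d=2^b+z$, and put $\lambda=qdy^r$.

Apply Lemma 4.1 with $y|t|^{1/r}$ in place of $y$. Since $|g|\le1$ and $\kappa>r$, equation (3) becomes
$$\frac{y^\kappa q}{Nr^{3b}}\sum_{\nu\mid r}\mu(\nu)(\nu\lambda)^{s-1}\Delta(h_\nu/q,\nu\lambda)=\sum_{\gcd(t,r)=1}\frac{\operatorname{Re}g(t)}{|t|^{\kappa/r}}\,\Omega\big((2^b+z)|t|^{d/r}\big)+O(1/y). \tag{5}$$
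The error $O(1/y)$ and the total contribution of $|t|>2^{b/r}$ are both $O(2^{-cb})$.

By Lemmata 4.2 and 4.3, the remaining terms vanish unless $t=m^r$ for an integer $m$. Such an $m$ is nonzero and smaller in absolute value than every $\ell_i$, so it is coprime to $N$. Moreover, $|m|^d\le2^{3b/(2r)}$, whereas the errors in Lemma 4.4 are $O(2^{-2b/r})$. Using $\gamma(-x)=\overline{\gamma(x)}$ and $\gamma(0)=1$, we obtain
$$g(m^r)=\prod_{i=1}^b|\gamma(\theta_im^d)|^2+O\big(b\,2^{-b/(2r)}\big).$$
Periodicity gives $\Omega((2^b+z)|m|^d)=\Omega(z|m|^d)$.

If $r$ is even, each surviving $t$ corresponds to one $m\ge1$. If $r$ is odd, $m$ and $-m$ give different indices with the same main term. Restoring the tail of (4) costs another $O(2^{-cb})$. The right-hand side of (5) thus equals $Z(\theta,z)$ for even $r$ and $2Z(\theta,z)$ for odd $r$, up to $O(2^{-cb})$.

By (2), the left-hand side of (5) is a linear combination of $O(1)$ values of $f$. The points are rational, because $\lambda^d=(qd)^d((2^b+z)/r)^r$, and they are computable in polynomial time. Since $q=2^{O(b^2)}$, the coefficients have magnitude $2^{O(b^2)}$. It is therefore enough to know the coefficients and the values of $f$ to $O(b^2)$ bits. The primes, the data for Lemma 4.4, and the required digits of $s$ depend only on $b$ and are built into the circuit. □

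## 5 Unbounded depth is not enough

We next read off a counting problem from (4). Let $T_1,\dots,T_n$ be three-element sets with union $\{1,\dots,n'\}$, so that $n'\le3n$. A *solution* is a subset of $\{1,\dots,n'\}$ that meets every $T_j$ in exactly one element.

Let $X=\tau_j-\tau_{j'}$, with $j$ and $j'$ independent and uniform modulo $r$. Then
$$\mathbb E\,e(xX)=|\gamma(x)|^2 .$$
The variable $X$ is integer-valued, symmetric, and nonconstant. It takes the value $0$ and satisfies $|X|\le2r$. Let $x_0>x_1\ge0$ be its two largest values, with probabilities $p_0$ and $p_1$, and put
$$P=\sum_{\text{solutions }E}p_1^{|E|}\,p_0^{\,n'-|E|}. \tag{6}$$
This weighted number of solutions is an integer multiple of $r^{-6n}$.

**Theorem 5.1.** *There is a circuit with $\mathrm{poly}(n)+O(\mathcal C(R_{d,s},Cn^2))$ gates that computes $P$ exactly from $T_1,\dots,T_n$. It evaluates $R_{d,s}$ at only $O(1)$ points.*

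*Proof.* We express $P$ first as a probability, then as the mean of a periodic sequence, and finally through $Z$.

Let $X_1,\dots,X_{n'}$ be independent copies of $X$, and set
$$a_i=\sum_{j:\,i\in T_j}(12r+1)^j,\qquad Y=\sum_{i=1}^{n'}a_iX_i,\qquad B=(2x_0+x_1)\sum_{j=1}^n(12r+1)^j .$$
The sums $\sum_{i\in T_j}X_i\in[-6r,6r]$ are the balanced digits of $Y$ in base $12r+1$. Hence $Y=B$ if and only if each of them equals $2x_0+x_1$. This happens exactly when, in every triple, one variable equals $x_1$ and the other two equal $x_0$. Using symmetry and $3x_0<2(2x_0+x_1)$, we get
$$\Pr(Y=B)=\Pr(Y=-B)=P,\qquad|Y|<2B. \tag{7}$$

Next, fix a prime $Q\in(2^{C_1n},2^{C_1n+1})$, where $C_1$ is a large constant. In particular, $Q>(J+2)B$. The sequence
$$F(m)=\mathbf 1_{\{\gcd(m,r)=1\}}\ \Omega(Bm^d/Q)\prod_{i=1}^{n'}\big|\gamma(a_im^d/Q)\big|^2$$
is $O(1)$ and has period $rQ$. By the Chinese remainder theorem, its mean is
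$$\overline F=\frac{\varphi(r)}r\sum_{j=1}^J\frac{A_j}2\sum_\pm e(\mp1/8)\ \mathbb E\Big[\frac1Q\sum_{m\bmod Q}e\Big(\frac{(Y\pm jB)m^d}Q\Big)\Big].$$
We have $|Y\pm jB|<Q$. If $Y\pm jB\ne0$, the classical bound for Gauss sums shows that the sum over $m$ has modulus at most $r\sqrt Q$. By (7), $Y\pm jB$ can vanish only for $j=1$. Therefore
$$\overline F=\frac{\varphi(r)A_1}{r\sqrt2}\,P+O(Q^{-1/2}). \tag{8}$$

To extract this mean from $Z$, we suppress the terms with small $m$. Let
$$H(x)=x^{-\kappa}\big(1-|\gamma(x^d)|^2\big)^J,\qquad x>0.$$
Near zero, $H$ is $x^{2dJ-\kappa}$ times a smooth function. For $x\ge1$, we have $H'(x)=O(x^{r-\kappa})=O(1)$. Thus $H$ is Lipschitz. Moreover, $0\le H(x)\le x^{-\kappa}$ with $\kappa>2$, and $\int_0^\infty H>0$.

Every Riemann sum of $H$ with uniform mesh $\delta\le1$ consequently differs from $\int_0^\infty H$ by $O(\sqrt\delta)$. To see this, use the Lipschitz bound on $[0,\delta^{-1/2}]$ and the decay bound beyond it. Applying this with $\delta=r/Q$ to each residue class modulo $rQ$ gives
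$$Q^{-2}\sum_{m\ge1}H(m/Q^2)F(m)=\overline F\int_0^\infty H+O(Q^{-1/2}). \tag{9}$$

Let $b=C_2n$, with $C_2$ a large integer depending on $C_1$. For $0\le i\le J$, let $\theta^{(i)}\in[0,1)^b$ consist of $a_1/Q,\dots,a_{n'}/Q$, then $i$ copies of $Q^{-2d}$, and then zeros. Expanding the $J$-th power in $H$ and combining (8) with (9) yields
$$Q^{2\kappa-2}\sum_{i=0}^J(-1)^i\binom Ji\,Z\big(\theta^{(i)},B/Q\big)=c_*P+O(Q^{-1/2}), \tag{10}$$
where $c_*\ne0$ depends only on $d$ and $s$.

For large $C_2$, Proposition 4.5 computes the left-hand side of (10) to within $Q^{-1/2}$. For large $C_1$, this determines $P$ to within $r^{-6n}/3$, and rounding gives its exact value. □

Our main result follows.

**Theorem 5.2.** *Let $d\ge3$ and $s>d/2$. The following are equivalent.*

1. *$\mathcal S(R_{d,s},\epsilon)\le\mathrm{poly}(\log(1/\epsilon))$ for all $\epsilon\in(0,1/2)$.*
2. *For all $\epsilon\in(0,1/2)$, a network of width at most $M_0$ and depth $\mathrm{poly}(\log(1/\epsilon))$, with weights in $[-2,2]$, approximates $R_{d,s}$ to within $\epsilon$ in $L^\infty[-1,1]$.*
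3. *Weyl sums of degree $d$ have small circuits.*
4. *The permanent of $0$–$1$ matrices has polynomial-size Boolean circuits.*

*Proof.* Suppose that 1 holds. By Lemma 2.3 and Theorem 5.1, $P$ has polynomial-size circuits. Given a $3$-regular bipartite graph with $n$ vertices, let $T_j$ be the set of edges at vertex $j$. The solutions are the perfect matchings, and (6) is their number multiplied by $p_1^{n/2}p_0^n$. Counting perfect matchings in such graphs is #P-complete [18], so 4 follows.

Suppose that 4 holds. Since the permanent is #P-complete [17], every #P function has polynomial-size circuits. A sum over $k\le K$ of nonnegative integers computable in polynomial time is a #P function. Apply this to nonnegative integers within $1$ of $2^{3n}(1+\cos(2\pi\alpha k^d))$, and likewise for the sine. This gives 3.

Finally, 3 implies 2 by Proposition 3.2 and Lemma 2.4, and 2 immediately implies 1. □

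The reduction also gives a quantitative bound. The nonuniform exponential time hypothesis asserts that, for some $\delta>0$, 3-SAT on $n$ variables has no circuits with $O(2^{\delta n})$ gates.

**Corollary 5.3.** *Let $d\ge3$ and $s>d/2$, and assume the nonuniform exponential time hypothesis. There is a constant $c>0$ such that, for arbitrarily small $\epsilon$,*
$$\mathcal S(R_{d,s},\epsilon)\ge2^{c\sqrt{\log(1/\epsilon)}}.$$

*Proof.* Otherwise, Lemma 2.3 and Theorem 5.1 give circuits with $2^{o(n)}$ gates that decide whether $P>0$. This is positive one-in-three satisfiability, to which 3-SAT reduces with a bounded number of triples per clause [21]. The sparsification lemma [20] then contradicts the hypothesis. □

**Remark 5.4.** *The obstruction is not roughness, since $R_{d,s}\in C^j$ whenever $s>jd+1$. By [1, Theorem 6.6], nonaffine $C^3$ functions have no networks of polylogarithmic size at fixed depth. Unless statement 4 of Theorem 5.2 holds, the explicit $C^3$ function $R_{3,11}$ has none at any depth.*

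## 6 The Weierstrass function revisited

We finally return to $W_{p,a}$. The restriction $p<1/2$ in [1] can be removed by summing more terms, at a cost polynomial in $1/(1-p)$. The accuracy $\epsilon$ and the domain $[-D,D]$ enter that construction only through $\log(1/\epsilon)$ and $\log D$, and one may ask whether $1/(1-p)$ can enter logarithmically as well.

For $1<a\le p^{-1/4}$, counting linear pieces does not exclude this. Indeed, $|W_{p,a}''|\le\pi^2/(1-\sqrt p)$, so a number of pieces polynomial in $D$, $1/\epsilon$, and $1/(1-p)$ suffices. The cubic series nevertheless provides an obstruction.

**Proposition 6.1.** *Suppose that, for all $p\in(0,1)$, $a\in(1,p^{-1/4}]$, $D\ge1$, and $\epsilon\in(0,1/2)$, the function $W_{p,a}$ can be approximated to within $\epsilon$ in $L^\infty[-D,D]$ by a network whose size is bounded by a fixed polynomial in $\log\frac{D}{(1-p)\epsilon}$. Then the permanent has polynomial-size circuits.*

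*Proof.* We show that $\mathcal C(R_{3,2},n)\le\mathrm{poly}(n)$. The conclusion then follows from Theorem 5.1 as before.

The function $U(t,x)=\sum_{k\ge1}\exp(-kt)\cos(k^3\pi x)$ is holomorphic for $\operatorname{Re}t>0$, where it has modulus at most $1/(\exp(\operatorname{Re}t)-1)$. It satisfies
$$R_{3,2}(x)=\int_0^\infty t\,U(t,x)\,dt .$$
Restricting the integral to $[2^{-2n},2^{\lceil\log(4n)\rceil}]$ costs $O(2^{-2n})$. Split this range into dyadic intervals $[t_0,2t_0]$. The integrand is bounded by $5$ on the disc with center $3t_0/2$ and radius $t_0$, so Gaussian quadrature with $O(n)$ nodes has error $O(t_02^{-3n})$ on each interval. The quadrature weights are positive and sum to at most $8n$. It therefore suffices to compute $U(t,x)$ to within $O(2^{-3n})$ for $O(n^2)$ fixed values $t\ge2^{-2n}$.

Fix such a $t$, and let $x\in2^{-n}\mathbb Z\cap[-1,1)$. Put
$$B=2^{14n},\qquad p=\exp(-t),\qquad a=1+1/B,\qquad y=x(B+6B^2+6B^3).$$
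Then $a\le p^{-1/4}$, and $xB$ is an even integer. For $0\le k\le B$, the binomial theorem gives
$$a^ky\equiv x\Big(\binom k1+6\binom k2+6\binom k3\Big)+O(k^4/B)=xk^3+O(k^4/B)\pmod2 .$$
Hence $|\cos(a^k\pi y)-\cos(k^3\pi x)|=O(k^4/B)$. This bound holds trivially for $k>B$ as well. Summing with weights $p^k$, we find
$$W_{p,a}(y)=1+U(t,x)+O(2^{10n}/B).$$
Apply the hypothesis with $D=13B^3$ and $\epsilon=2^{-3n}$. The resulting network has size $\mathrm{poly}(n)$ and does not depend on $x$. By Lemma 2.3, a circuit with $\mathrm{poly}(n)$ gates evaluates it at $y$ to the required accuracy. □

## A Proofs

### A.1 Proof of Lemma 2.3

*Proof.* In a network of size $S$, only $O(S)$ layers and neurons affect the output, and each layer amplifies errors by at most $2^{O(S)}$. Fixed-point arithmetic with $O(S^2+n)$ bits gives the first claim.

For the second, choose $\delta=2^{-O(n)}\le2^{-n}$ so that $f$ varies by at most $2^{-n-2}$ over distance $\delta$. Let $\|\Phi-f\|_{L^1[-1,1]}\le\delta2^{-n-4}$. For a grid point $x$ and a uniform $\eta\in[0,\delta]$, Markov's inequality gives
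$$\Pr\big(|\Phi(x+\eta)-f(x)|\le2^{-n-1}\big)\ge3/4 .$$
By Hoeffding's inequality and a union bound, there are $O(n)$ shifts $\eta_i$ such that, at all $2^{n+1}$ grid points, the median of the values $\Phi(x+\eta_i)$ is within $2^{-n-1}$ of $f(x)$. Build these shifts into the circuit to $O(S^2+n)$ bits, where $S$ is the size of $\Phi$, and apply the first claim. □

### A.2 Proof of Lemma 2.4

*Proof.* We combine bit extraction [10], storage of many values in one neuron [7], and the median device of [9].

Let $\chi_\delta(t)=(\rho(t+\delta)-\rho(t))/\delta$. This equals $1$ for $t\ge0$ and $0$ for $t\le-\delta$. Take $\delta=2^{-n}/3$. Starting from $y\in[0,4)$, the recursion
$$b_j=\chi_\delta(y-2^{-j}),\qquad y\leftarrow y-b_j2^{-j},\qquad j=-1,0,\dots,n,$$
produces the binary digits of $y$, unless $y\in(k2^{-n}-\delta,k2^{-n})$ for some integer $k$. For $x\in[-1,1]$, at most one of the three starting values $y=x+1+i\delta$, $i=0,1,2$, is exceptional. For each of the others, discarding $b_{-1}$ and subtracting $1$ gives a grid point of $[-1,1)$ within $2^{1-n}$ of $x$ modulo $2$.

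We simulate the circuit for $f$ on this grid point. Let $S=O(n+\mathcal C(f,n))$ bound the number of bits involved, and store those computed so far in one number $\sum_{j=1}^Sb'_j2^{-j}$. To evaluate a gate, unpack a copy of this number by the same recursion with $\delta=2^{-S}$, which is exact. Accumulate the gate's two input bits $b,b'$ in another channel, and add $1-\rho(b+b'-1)$ at the gate's position in the stored number. A final pass assembles the output from its bits.

Only a bounded number of real values are carried at any time, each by two neurons. The resulting network therefore has bounded width, depth $O(S^2)$, and weights of magnitude $2^{O(S)}$. Run it on the three starting values and take the median, which is a fixed expression in maxima and minima. By Hölder continuity, at least two outputs, and hence the median, are within $\epsilon$ of $f(x)$.

Finally, [1, Proposition A.1] converts a network of width $M$, depth $L$, and weights bounded by $B$ into an equivalent one of width $2M(M+1)$, depth at most $(\lfloor\log B\rfloor+3)L$, and weights bounded by $2$. □

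### A.3 Proof of Lemma 4.1

*Proof.* Since $\psi$ is integrable, we may assume that $y$ is large. Put $\xi=dy^r$ and $A=\lceil\kappa\rceil$, so that $\xi^{-A}=O(y^{-\kappa-1})$. Take a smooth even partition of unity
$$1=\chi_0(u)+\sum_{U=1,2,4,\dots}\chi(u/U),$$
with $\chi_0$ supported in $[-1,1]$ and $\chi$ supported in $\{1/2\le|u|\le2\}$. Since $2dJ-s>A$, the function $\chi_0\psi$ is $C^A$, and its Fourier transform is $O(\xi^{-A})$.

By evenness, the remaining contribution is twice the real part of the integral over $u>0$. Writing each cosine as two exponentials, we are left with the integrals
$$U^{1-s}\int_0^\infty\chi(v)v^{-s}\,e(\beta U^dv^d-\xi Uv)\,dv,\qquad\beta\in\{0,\pm\beta_1,\dots,\pm\beta_J\}.$$
Put $L=\xi U+|\beta|U^d$. Unless $\beta>0$ and $1/C\le U/y\le C$, the derivative of the phase has modulus at least $cL$ on the support, and its higher derivatives are $O(L)$. Integrating by parts $A$ times bounds the integral by $O(U^{1-s}(\xi U)^{-A})$. These bounds sum to $O(\xi^{-A})$.

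For $\beta=\beta_j$ with $j\ge1$, the remaining pieces combine, after the substitution $u=yv$, into
$$y^{1-s}\int_0^\infty\tilde\chi_y(v)\,v^{-s}\,e\big(y^d(\beta_jv^d-d\cdot v)\big)\,dv .$$
The functions $\tilde\chi_y$ are supported in a fixed compact subset of $(0,\infty)$ and have derivatives bounded uniformly in $y$. For large $C$, they equal $1$ near $v=j$. The function $\beta_jv^d-d\cdot v$ has its only positive critical point at $v=j$, with value $-jr$ and second derivative $dr/j$. By the stationary phase formula, the last display equals
$$(dr)^{-1/2}j^{1/2-s}\,y^{-\kappa}\,e\big(1/8-jry^d\big)+O(y^{-\kappa-d}).$$
Multiply by $w_j/2$, take twice the real part, and sum over $j$. □

### A.4 Proof of Lemma 4.3

*Proof.* We use the following standard consequence of the Hadamard factorization of the Dedekind zeta function [22]. For a number field $K$ and $1<\sigma\le2$,
$$-\frac{\zeta_K'}{\zeta_K}(\sigma)\le\frac1{\sigma-1}+\frac12\ln|\operatorname{disc}K|+O([K:\mathbb Q]). \tag{11}$$

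Call $t$ *bad* if $|t|\le2^b$, $\gcd(t,r)=1$, and $t$ is not the $r$-th power of an integer. For bad $t$, let $K_t$ be the splitting field of $x^r-t$.

We claim that $K_t$ strictly contains $\mathbb Q(e(1/r))$. Otherwise, $t=x^r$ for some $x$ in this cyclotomic field. The primes dividing $t$ are unramified there, so $t=\pm m^r$ for an integer $m$. Since $t$ is bad, $r$ is even and $t=-m^r$. Then $x/m$ is a root of unity with $(x/m)^r=-1$. But for even $r$, every root of unity in $\mathbb Q(e(1/r))$ has order dividing $r$. This proves the claim, and so $[K_t:\mathbb Q]\ge2\varphi(r)$.

The field $K_t$ has a $\mathbb Q$-basis among the algebraic integers $e(i/r)t^{j/r}$, $0\le i,j<r$. Their conjugates have modulus at most $2^b$, so $\ln|\operatorname{disc}K_t|=O(b)$.

Let $A$ be a large constant, and give each prime $\ell$ the weight $\ell^{-\sigma}\ln\ell$, where $\sigma=1+1/(Ab)$. The implied constants below do not depend on $A$. By Dirichlet's theorem, the primes congruent to $1$ modulo $r$ have total weight $Ab/\varphi(r)+O(1)$. By Chebyshev's bound and partial summation, the primes up to $2^b$ have weight $O(b)$, and those above $2^{A^2b}$ have weight $O(Ab\,2^{-A})=O(b)$. The set $\mathcal P$ of primes congruent to $1$ modulo $r$ in $(2^b,2^{A^2b}]$ thus has weight at least
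$$Ab/\varphi(r)-O(b).$$

If a bad $t$ is an $r$-th power modulo $\ell\in\mathcal P$, then $x^r-t$ has $r$ distinct roots modulo $\ell$, so $\ell$ splits completely in $K_t$. Such a prime contributes at least $[K_t:\mathbb Q]$ times its weight to the left-hand side of (11). These primes therefore have total weight at most
$$Ab/(2\varphi(r))+O(b).$$
Fix $A$ so large that this is at most two thirds of the weight of $\mathcal P$, and that $\mathcal P$ has weight at least $3b$.

Draw $3b$ primes from $\mathcal P$ independently, with probabilities proportional to their weights. The probability that some bad $t$ is an $r$-th power modulo all of them is at most $2^{b+1}(2/3)^{3b}<1$. Take a successful draw and replace any repetitions by unused primes of $\mathcal P$. There are enough of these because each weight is at most $1$. □

### A.5 Proof of Lemma 4.4

*Proof.* Write $\varphi=\varphi(r)$. Let $V$ be the space of real sequences $(x_j)$ satisfying the linear recurrence whose characteristic polynomial is the $r$-th cyclotomic polynomial. Its elements have period $r$, the entries $x_0,\dots,x_{\varphi-1}$ are coordinates, and $(\tau_j)\in V$. The shift is an isometry of $V$ in the maximum norm. Since the cyclotomic polynomial is irreducible, any $\varphi$ consecutive shifts of a nonzero rational vector form a basis of $V$.

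Let $\Lambda$ consist of those $x\in V$ for which some integer $u$ satisfies $x_j\equiv u\zeta^j/\ell^2\pmod1$ for all $j$. Let $\Lambda_0\subset\Lambda$ be the sublattice on which $\ell\mid u$. Both are shift-invariant.

The element $\zeta$ also has order $r$ modulo $\ell$, so the other cyclotomic factors of $\zeta^r-1$ are units. Hence $\zeta$ is a root of the $r$-th cyclotomic polynomial modulo $\ell^2$. The congruences for $0\le j<\varphi$ therefore imply all the others. It follows that $\Lambda$ has covolume $\ell^{-2}$ and $\Lambda_0$ has covolume $\ell^{-1}$.

By Minkowski's theorem, there is a nonzero $v\in\Lambda$ of norm $O(\ell^{-2/\varphi})$. Its first $\varphi$ shifts span a lattice of covolume $O(\ell^{-2})$. For large $\ell$, this lattice cannot be contained in $\Lambda_0$, and so $v\notin\Lambda_0$.

Expand $(\theta\tau_j)$ in the basis of shifts of $v$ and round the coefficients to integers. If the result lies in $\Lambda_0$, add $v$. We obtain $x\in\Lambda\setminus\Lambda_0$ at distance $O(\ell^{-2/\varphi})=O(\ell^{-2/r})$ from $(\theta\tau_j)$, and we take $u=\ell^2x_0$. Given $\ell$ and $v$, this is rational linear algebra in fixed dimension. □
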